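# The Time Cost of Linear Averaging on Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surplus-based algorithms reach average consensus on every strongly connected digraph by linear updates alone. We determine how slow linear averaging must be in anonymous networks. Let the coefficients at each node depend only on time, on the network size $n$, and on its unlabeled $r$-hop neighborhood, with no restriction on memory, signs, or gains. Every such algorithm needs $2^{\Omega(n/r)}$ rounds to reach accuracy $1/10$ on some fixed unweighted digraph with in- and out-degrees at most two. On the same digraphs push-sum, which divides once, needs $O(n^3)$ rounds. An accelerated surplus algorithm matches the lower bound on these digraphs up to a polynomial factor. For bounded degrees and fixed $r$, the optimal worst-case time is therefore $2^{\Theta(n)}$. We also prove exponential lower bounds for mean-square linear gossip, and for algorithms with one final division whose coefficients are either nonnegative or determined by out-degrees alone.

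## I. Introduction

This paper identifies a speed limit for *linear* average consensus on networks with one-way links. The limit holds on fixed topologies, and neither extra variables nor local tuning can remove it.

There are two standard ways to average on a digraph that is not balanced. Push-sum [2], [3] runs a linear iteration twice and divides one result by the other. Cai and Ishii [1] showed that the division can be avoided: each node keeps a *surplus* and returns it to its state through a small gain $\epsilon$. Related linear designs include broadcast gossip with companion variables [4] and the push-pull methods of distributed optimization [5], [6]. The general gain guaranteed in [1] is exponentially small in $n$, and its authors regard that bound as conservative. It is natural to ask whether a better linear design would be fast.

Known lower bounds do not decide this. Olshevsky and Tsitsiklis [7] prove an $\Omega(n^2)$ bound for smooth algorithms with one scalar per node, and ask what additional memory can achieve. Exponential examples are known for particular averaging rules [8], [9], and the general guarantees for push-sum are exponential [10]. Liang et al. [11] prove a lower bound for optimization that is logarithmic in the imbalance of the Perron vector. They nearly attain it using push-sum and leave push-pull methods open. Wang et al. [12] exhibit limitations of stochastic push-pull on time-varying networks. Anonymous broadcast networks cannot average deterministically without out-degree information [13], whereas unrestricted nonlinear algorithms with that information and a leader finish in $2n-1$ rounds [14]. We know of no earlier superpolynomial bound on fixed digraphs for a class allowing unlimited memory and signed, time-varying coefficients.

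Our main result is such a bound, on digraphs where push-sum is fast (Theorem 1 and Proposition 1). The quantity responsible already appears in [1]: it is the derivative $-nv_1^Tv_2$ of the second eigenvalue with respect to $\epsilon$. If $nv_1^Tv_2$ is known within a factor $\kappa$, then about $\sqrt\kappa$ mixing times suffice (Theorem 3), and the exponent $1/2$ is optimal. We also show that one division does not remove the exponential worst case in two settings that contain push-sum (Theorem 4).

The main difficulty is that an unweighted digraph has no continuous parameter, and a linear algorithm can select walks according to the degrees along them. We construct a subnetwork of $O(w)$ nodes that stores a $w$-bit integer and reveals only its value, never its digits. The output of any local linear algorithm is then a polynomial in that integer. From there we use the polynomial method of [15], [16]. The paired tracks in the construction are reminiscent of [17], and the upper bound uses Chebyshev semi-iteration [18].

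Section II defines the algorithms. Sections III and IV give lower bounds for synchronous and asynchronous networks. Section V gives the matching algorithm, Section VI treats one division, and Section VII concludes.

*Notation.* We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_{\mathcal P}$ for the indicator vector of a set $\mathcal P$, and $e_i$ for a unit vector. Unmarked norms are infinity norms. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n$ nodes without selfloops or parallel edges. An edge $j\to i$ carries information from $j$ to $i$. Node $i$ has in-neighbors $\mathcal N_i^+$, in-degree $\deg^+i$, and out-degree $\deg^-i$. It holds a number $x_i(0)$ and seeks $\bar x:=\mathbf 1^Tx(0)/n$.

Fix $r\ge1$. For $j\in\mathcal N_i^+\cup\{i\}$, consider the subdigraph induced by the nodes within $r$ hops of $i$, where hops ignore direction. Its isomorphism class, with $i$ and $j$ marked, is the *type* $\theta_{ij}$.

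**Definition 1.** An *$r$-local linear algorithm* has vector states $\xi_i$ and scalar outputs $y_i$ given by
$$
\xi_i(0)=B(\theta_{ii})x_i(0),\qquad
\xi_i(k+1)=\sum_{j\in\mathcal N_i^+\cup\{i\}}K_k(\theta_{ij})\xi_j(k),\qquad
y_i(k)=C_k(\theta_{ii})\xi_i(k).\tag{1}
$$
The real matrices $B,K_k,C_k$ may have any finite sizes. They may depend on $n$ and on the class of digraphs for which the algorithm is designed. The algorithm is *time-invariant with $m$ states* if $\xi_i\in\mathbb R^m$ and the matrices do not depend on $k$.

The deterministic algorithm of [1], with uniform or degree-based weights and any gain, is $2$-local with two states. The definition also allows momentum, gain schedules, and stored histories. It includes push-pull methods with locally chosen weights and step sizes, applied to the costs $(y-x_i(0))^2/2$ from a zero start. It excludes node identifiers and numbered links.

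Write $y(k)=P_k(\mathcal G)x(0)$. Expanding (1) gives
$$
P_k(\mathcal G)_{ij}=\sum_{\pi}\omega_k(\pi),\tag{2}
$$
where $\pi$ runs over the walks from $j$ to $i$ of length at most $k$. The weight $\omega_k(\pi)$ is the sum of the products $C_kK_{k-1}\cdots K_0B$ over all ways of inserting waiting steps into $\pi$. It depends only on $k$ and the sequence of types along $\pi$.

**Definition 2.** The *averaging time* $k^*(\delta)$ on a class of digraphs is the least $k_0$ such that
$$\|y(k)-\bar x\mathbf 1\|\le\delta\|x(0)\|$$
for all $k\ge k_0$, all $x(0)$, and all digraphs in the class.

*Problem 1.* Find the best averaging time of local linear algorithms.

*Problem 2.* Determine what is gained by one final division.

## III. Linear Averaging in Synchronous Networks

### A. Network Description

Assume $n\ge2500r$, and put
$$
w:=\lfloor n/(500r)\rfloor,\qquad h:=2w,\qquad Q:=2^w-1.
$$
We do not optimize constants. For $q\in\{0,\dots,Q\}$, write $q=\sum_{i=1}^w\beta_i2^{w-i}$ with $\beta_i\in\{0,1\}$.

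We first define a multigraph $\mathcal H_q$, the *core*. It has three parts:

- a *ladder*, whose layer $\ell$ consists of $a_\ell,b_\ell,c_\ell,d_\ell$, for $0\le\ell\le h$;
- a *feeder*, with nodes $f_\ell,u_\ell$, for $0\le\ell\le h$;
- a *collector*, with nodes $z_\ell,g_\ell$, for $1\le\ell\le h+1$.

Its edges are as follows.

1. For $1\le\ell\le h$: the track edges $a_{\ell-1}\to a_\ell$, $b_{\ell-1}\to b_\ell$, $c_{\ell-1}\to c_\ell$, $d_{\ell-1}\to d_\ell$, and also $u_\ell\to a_\ell$, $u_\ell\to b_\ell$.
2. For odd $\ell<h$: second copies of $c_{\ell-1}\to c_\ell$ and $d_{\ell-1}\to d_\ell$, and also $a_{\ell-1}\to z_\ell$, $b_{\ell-1}\to z_\ell$.
3. For $\ell=2i$, $1\le i\le w$: the edges $c_{\ell-1}\to z_\ell$, $d_{\ell-1}\to z_\ell$, and two *taps*. The taps are $a_{\ell-1}\to c_\ell$, $b_{\ell-1}\to d_\ell$ if $\beta_i=0$. They are $b_{\ell-1}\to c_\ell$, $a_{\ell-1}\to d_\ell$ if $\beta_i=1$.
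4. The paths $f_0\to\cdots\to f_h$ and $g_1\to\cdots\to g_{h+1}$, and all edges $f_\ell\to u_\ell$ and $z_\ell\to g_\ell$.
5. The end edges $u_0\to a_0,c_0$; $\ g_{h+1}\to b_0,d_0$; $\ a_h,b_h\to z_{h+1}$; $\ c_h\to f_0$; $\ d_h\to g_1$.

There are $8(h+1)$ nodes and $14h+10$ edges. All in- and out-degrees are at most two. The four nodes of a layer have the same degrees, independently of $q$.

To obtain $\mathcal G_q$, insert $2r$ new nodes into every edge except $g_1\to g_2$. This gives at most $(72w+26)r<n/2$ nodes. Insert all the remaining nodes into $g_1\to g_2$, and call this set $\mathcal P$. Thus $\mathcal G_q$ is a simple digraph on $n$ nodes, and $|\mathcal P|\ge n/2$. Let
$$\mathcal F:=\{\mathcal G_1,\dots,\mathcal G_Q\}.$$

After its $i$th tap the ladder has $w-i$ doubled edges in succession. Hence it contains exactly $q$ walks from $b_0$ to $c_h$, and $Q-q$ walks from $b_0$ to $d_h$.

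Every node reaches $g_{h+1}$ and is reachable from $f_0$. If $q\ge1$, then $g_{h+1}$ also reaches $f_0$, so $\mathcal G_q$ is strongly connected. In $\mathcal H_0$, no edge enters the set formed by the feeder and the $a$- and $c$-tracks. Therefore $\mathcal G_0$ has no walk from $\mathcal P$ to $f_0$.

### B. Lower Bound Results

**Theorem 1.** *Every $r$-local linear algorithm has $k^*(1/10)>\sqrt Q/2$ on $\mathcal F$.*

For fixed $r$ this bound is exponential in $n$. It remains superpolynomial whenever $r=o(n/\log n)$.

In [1], speed is measured by an asymptotic convergence factor. This measure ignores transients and needs a separate argument.

**Theorem 2.** *For an $r$-local time-invariant linear algorithm with $m$ states, let $D:=mn+1$ and*
$$
\rho:=\max_{\mathcal G\in\mathcal F}\ \limsup_{k\to\infty}\|P_k(\mathcal G)-\mathbf 1\mathbf 1^T/n\|^{1/k}.
$$
*Then $1-\rho\le 8D^2\ln(4D)/\sqrt Q$.*

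So for fixed $r$, the factor is exponentially close to one, or larger, unless the memory is itself exponential.

### C. Proof of Theorem 1

Assign labels to the core nodes as follows. The four nodes of each layer $\ell\ge1$ share one label, and every other node has its own. Let $E_\sigma$ be the diagonal projector onto the nodes with label $\sigma$. Let $(A_q)_{ij}$ be the number of edges $j\to i$ in $\mathcal H_q$.

The first lemma shows that the labels hide the digits of $q$.

**Lemma 1.** *For each $q\in\{0,\dots,Q\}$ there is an invertible matrix $Y$ such that*
$$
Y^{-1}A_qY=(1-q)A_0+qA_1.
$$
*It commutes with every $E_\sigma$ and agrees with the identity in all rows and columns outside the ladder.*

*Proof.* Put $\phi_\ell:=e_{c_\ell}-e_{d_\ell}$ and $\psi_\ell:=e_{b_\ell}-e_{a_\ell}$. For odd $\ell$ set $(\mu_\ell,\eta_\ell):=(2,0)$, and for even $\ell$ set $(\mu_\ell,\eta_\ell):=(1,\beta_{\ell/2})$. The edge list gives, for $1\le\ell\le h$,
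$$
A_q=A_0+\sum_{t=1}^h\eta_t\phi_t\psi_{t-1}^T,\qquad
A_q\phi_{\ell-1}=\mu_\ell\phi_\ell,\qquad
\psi_\ell^TA_0=\psi_{\ell-1}^T.
$$
The contributions of $z_\ell$ cancel in the second identity, and those of $u_\ell$ cancel in the third.

Define $q_0:=0$ and $q_\ell:=\mu_\ell q_{\ell-1}+\eta_\ell$, so that $q_h=q$. Let
$$
Y:=I+\sum_{\ell=1}^{h-1}q_\ell\phi_\ell\psi_\ell^T.
$$
Since $\psi_\ell^T\phi_t=0$ for all $\ell,t$, we have $(Y-I)^2=0$, so $Y$ is invertible. Each summand acts within one layer, which gives the last two assertions. Finally,
$$
A_qY=A_0+\sum_{\ell=1}^hq_\ell\phi_\ell\psi_{\ell-1}^T=Y\big(A_0+q\,\phi_h\psi_{h-1}^T\big),
$$
and $\phi_h\psi_{h-1}^T=A_1-A_0$. ∎

Realize $\mathcal G_0$ and $\mathcal G_1$ on the same nodes, so that they differ only in the heads of the final edges of the last two tap paths. Let $M_k(\mathcal G)$ be the block matrix of the update in (1). For real $q$, let $p_k(q)$ be the output of $f_0$ at time $k$ when $x(0)=\mathbf 1_{\mathcal P}$ and the update matrices are
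$$
M_t[q]:=(1-q)M_t(\mathcal G_0)+qM_t(\mathcal G_1),\qquad t=0,\dots,k-1.
$$
Then $p_k$ is a polynomial of degree at most $k$. By (2), $p_k(0)=0$.

**Lemma 2.** *For $q\in\{0,\dots,Q\}$, the output of $f_0$ on $\mathcal G_q$ with input $\mathbf 1_{\mathcal P}$ is $p_k(q)$.*

*Proof.* Distinct core nodes are at least $2r+1$ hops apart. An $r$-hop neighborhood therefore contains at most one core node, and consists of path segments attached to it or of a single segment. The types along a subdivided edge thus depend only on its length and the degrees of its ends. These are determined by the labels of its ends.

A walk from $j\in\mathcal P$ to $f_0$ first runs to $g_2$ and then follows a walk in the core. Its weight in (2) depends only on $k$, $j$, and the label word $\sigma_0\cdots\sigma_t$ of that core walk. The number of core walks from $g_2$ to $f_0$ with this word is
$$
e_{f_0}^TE_{\sigma_t}A_qE_{\sigma_{t-1}}\cdots A_qE_{\sigma_0}e_{g_2}.\tag{3}
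$$
By Lemma 1, this number is unchanged when $A_q$ is replaced by $(1-q)A_0+qA_1$.

The matrices $M_t[q]$ describe the same algorithm, with the same types, on the union of $\mathcal G_0$ and $\mathcal G_1$. In this union the two edges particular to $\mathcal G_0$ have weight $1-q$, and the two particular to $\mathcal G_1$ have weight $q$. Its walk expansion is exactly the one obtained from the replacement in (3). ∎

We next recall the sampling argument of [15].

**Lemma 3.** *Suppose every point of $[0,Q]$ lies within distance $G$ of $\Sigma\subset[0,Q]$. If $p$ is a real polynomial of degree at most $k$ and $4Gk^2\le Q$, then $|p(0)|\le2\sup_\Sigma|p|$.*

*Proof.* Let $\mu:=\max_{[0,Q]}|p|$. Markov's inequality states that $|p'|\le2k^2\mu/Q$ on $[0,Q]$. Hence $\mu\le\sup_\Sigma|p|+\mu/2$. ∎

*Proof of Theorem 1.* For the input $\mathbf 1_{\mathcal P}$ we have $\bar x\ge1/2$, independently of $q$. Let $k\le\sqrt Q/2$. Apply Lemma 3 to $p_k-\bar x$, with $\Sigma=\{1,\dots,Q\}$ and $G=1$. Since $p_k(0)=0$, some $q\in\Sigma$ satisfies
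$$|p_k(q)-\bar x|\ge\bar x/2\ge1/4.$$
By Lemma 2, node $f_0$ has this error on $\mathcal G_q$ at time $k$. ∎

### D. Proof of Theorem 2

We use a power-sum argument in the spirit of Turán [19]. Put $N:=\lfloor\sqrt Q/(4D^2)\rfloor$. The claim is trivial if $N=0$ or $\rho\ge1$, so assume neither holds.

Append a diagonal entry $1$ to $M[q]$. This gives a $D\times D$ matrix $\widetilde M[q]$, affine in $q$, such that $p_k(q)-\bar x$ is a fixed linear function of $\widetilde M[q]^k$. Write
$$
\sum_{k\ge0}(p_k(q)-\bar x)t^k=\frac{U(t,q)}{V(t,q)}
$$
with $U,V$ coprime in $\mathbb R[t,q]$. Both have degree at most $D$ in each variable, and $V$ divides $\det(I-t\widetilde M[q])$. After normalization,
$$
V(t,q)=\prod_{i=1}^D(1-\lambda_i(q)t),
$$
where each $\lambda_i(q)$ is zero or an eigenvalue of $\widetilde M[q]$.

By Newton's identities, $\pi_k(q):=\sum_i\lambda_i(q)^k$ is a real polynomial in $q$. Its degree is at most $k$, because the $\lambda_i(q)$ grow at most linearly in $|q|$. At $q=0$ the series equals $-\bar x/(1-t)$, so some $\lambda_i(0)$ equals $1$.

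The resultant of $U$ and $V$ with respect to $t$ is a nonzero polynomial in $q$ of degree at most $2D^2$. Let $\Sigma$ consist of the integers in $[1,Q]$ where it does not vanish. For $q\in\Sigma$ no pole cancels, so Lemma 2 gives $|\lambda_i(q)|\le\rho$ for all $i$.

Every point of $[0,Q]$ is within $3D^2$ of $\Sigma$, and $12D^2(DN)^2\le Q$. Lemma 3 therefore yields
$$
|\pi_{jN}(0)|\le2D\rho^{jN}\le\eta^j\quad(1\le j\le D),\qquad \eta:=2D\rho^N.
$$
By Newton's identities and induction, the $j$th elementary symmetric function of the numbers $\lambda_i(0)^N$ has modulus at most $\eta^j$. Since $\prod_i(1-\lambda_i(0)^N)=0$, we obtain $\sum_{j=1}^D\eta^j\ge1$, and so $\eta\ge1/2$. Consequently
$$
1-\rho\le-\ln\rho\le\frac{\ln(4D)}N\le\frac{8D^2\ln(4D)}{\sqrt Q}.\qquad∎
$$

## IV. Linear Averaging in Asynchronous Networks

In an *$r$-local linear gossip algorithm*, one edge $j\to i$ is drawn at each time $k$, uniformly and independently of the past. Node $i$ replaces its state by a linear function of $\xi_i$ and $\xi_j$. Node $j$ replaces its state by a linear function of $\xi_j$. These functions depend only on $k$ and $\theta_{ij}$, and all other states are unchanged. Initialization and outputs are as in (1). The gossip algorithm of [1] with uniform weights and probabilities is an example, for every gain.

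**Corollary 1.** *Let $n\ge2500(r+1)$, and construct $\mathcal F$ and $Q$ with radius $r+1$. For every $r$-local linear gossip algorithm and every $k\le\sqrt Q/2$, some digraph in $\mathcal F$ has*
$$E\big[(y_{f_0}(k)-\bar x)^2\big]\ge1/16\quad\text{for the input }\mathbf 1_{\mathcal P}.$$

*Proof.* By independence, the expected states obey a linear recursion. Its diagonal block at a node is a sum over the incident edges, determined by the $(r+1)$-hop neighborhood and by $|\mathcal E|$. The number $|\mathcal E|$ is constant on $\mathcal F$. The expected states therefore form an $(r+1)$-local linear algorithm. The proof of Theorem 1 gives a bias of at least $1/4$, and Jensen's inequality finishes the proof. ∎

## V. Accelerated Surplus-Based Averaging

### A. Algorithm Description

Consider strongly connected digraphs with in- and out-degrees at most $\Delta$. Let $A$ be the adjacency matrix, and define
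$$
W:=I-\frac{\operatorname{diag}(\deg^+)-A}{2\Delta},\qquad
S:=I-\frac{\operatorname{diag}(\deg^-)-A}{2\Delta}.
$$
Then $W$ is row stochastic and $S$ is column stochastic. Let $v_1,v_2$ be the probability vectors with $v_1^TW=v_1^T$ and $Sv_2=v_2$, and put
$$\gamma:=n\,v_1^Tv_2.$$
The *mixing time* is the least $k\ge1$ for which both $\|W^k-\mathbf 1v_1^T\|_\infty$ and $\|S^k-v_2\mathbf 1^T\|_1$ are at most $1/2$.

The iteration of [1] multiplies the vector $(x,s)$ of states and surpluses by $M_0+\epsilon F$, where
$$
M_0:=\begin{bmatrix}W&0\\ I-W&S\end{bmatrix},\qquad
F:=\begin{bmatrix}0&I\\0&-I\end{bmatrix}.
$$

Suppose it is known that the mixing time is at most $\tau$ and that $\gamma\in[\gamma_+/\kappa,\gamma_+]$, with $\kappa\ge2$. Set $\epsilon:=1/\gamma_+$ and $\varrho:=1-1/\kappa$. We return surplus only once every $2N+1$ rounds, which gives the matrix
$$R:=M_0^N(M_0+\epsilon F)M_0^N.$$
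Let $T_\nu$ be the Chebyshev polynomial of the first kind. One *block* of the algorithm multiplies $(x,s)$ by
$$T_\nu(R/\varrho)/T_\nu(1/\varrho),$$
using the three-term recurrence. Starting from $(x(0),0)$, we repeat blocks and output the value of $x$ after the last completed one. This is a $1$-local linear algorithm. Each node stores $O(1)$ numbers and broadcasts two per round.

### B. Convergence Result

**Theorem 3.** *Under the assumptions above, $N$ and $\nu$ can be chosen from $n,\tau,\kappa,\gamma_+$ so that, for all $\delta\in(0,1)$,*
$$
k^*(\delta)=O\!\Big(\tau\sqrt\kappa\,\log n\,\log\big(n\tau\kappa(1+1/\gamma_+)\big)\log(2/\delta)\Big).
$$

The hard digraphs of Section III mix quickly. What makes them hard is the range of $\gamma$.

**Proposition 1.** *Take $\Delta=2$. Every digraph in $\mathcal F$ has mixing time $O(n^2)$ and satisfies*
$$\Omega(n^{-1}4^{-w})\le\gamma\le O(n^22^{-w}).$$
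*Push-sum, $y_i(k)=(S^kx(0))_i/(S^k\mathbf 1)_i$, has $k^*(\delta)=O(n^3+n^2\log(1/\delta))$ on $\mathcal F$.*

We can now answer Problem 1.

**Corollary 2.** *At accuracy $1/10$, the best averaging time of $r$-local linear algorithms on $\mathcal F$ lies between $\Omega(2^{w/2})$ and $O(n^52^{w/2})$. For fixed $r\ge1$ and $\Delta\ge2$, the best time on all strongly connected $n$-node digraphs with degrees at most $\Delta$ is $2^{\Theta(n)}$.*

On $\mathcal F$ we may take $\kappa=\Theta(n^32^w)$. Hence $\sqrt\kappa$ in Theorem 3 cannot be replaced by a smaller power of $\kappa$, even at the cost of a polynomial factor in $n$.

### C. Proof of Theorem 3

By submultiplicativity, both mixing errors at time $k$ are at most $4\cdot2^{-k/\tau}$. The lower left block of $M_0^N$ is $\sum_{j<N}S^{N-1-j}(W^j-W^{j+1})$. Replacing each power of $S$ by $v_2\mathbf 1^T$ and telescoping gives
$$
\|M_0^N-\Pi\|=O(nN2^{-N/\tau}),\qquad
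\Pi:=\begin{bmatrix}\mathbf 1v_1^T&0\\ v_2(\mathbf 1^T-nv_1^T)&v_2\mathbf 1^T\end{bmatrix}.
$$
Here $\Pi$ is a projector, $M_0\Pi=\Pi$, and $\|\Pi\|\le3n$.

Each block fixes $(\bar x\mathbf 1,0)$. The error lies in the subspace $\mathcal Z$ of vectors whose entries sum to zero. This subspace is invariant under $M_0$, $F$, and $\Pi$, and we restrict all matrices to it. On $\mathcal Z$,
$$
\Pi=\begin{bmatrix}\mathbf 1\\-nv_2\end{bmatrix}\begin{bmatrix}v_1^T&0\end{bmatrix},
\qquad
\Pi(M_0+\epsilon F)\Pi=(1-\epsilon\gamma)\Pi.
$$
Thus $R/\varrho=X+E$, where $X=\lambda\Pi$ for some $\lambda\in[0,1]$. Once $\|M_0^N-\Pi\|\le1$, we also have
$$\|E\|=O\big(n^2(1+\epsilon)N2^{-N/\tau}\big).$$

For any polynomial $p$, we have $p(X)=p(\lambda)\Pi+p(0)(I-\Pi)$. Therefore $\|T_j(X)\|\le7n$, and the Chebyshev polynomials $U_j$ of the second kind satisfy $\|U_j(X)\|\le7n(j+1)$. The recurrence for $Y_j:=T_j(X+E)$ gives, for $j\ge1$,
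$$
Y_j=T_j(X)+U_{j-1}(X)E+2\sum_{i=1}^{j-1}U_{j-1-i}(X)EY_i.
$$
It follows that $\max_{j\le\nu}\|Y_j\|\le14n$ whenever $28n\nu^2\|E\|\le1$.

Since $T_\nu(1/\varrho)\ge\frac12(1+\sqrt{2/\kappa})^\nu$, we can choose $\nu=O(\sqrt\kappa\log n)$ with $T_\nu(1/\varrho)\ge28n$. We then choose $N=O(\tau\log(n\tau\kappa(1+\epsilon)))$ to meet the condition on $E$. Each block takes $(2N+1)\nu$ rounds and halves the error. The initial error is at most $2\|x(0)\|$, which proves the theorem. ∎

### D. Proofs of Proposition 1 and Corollary 2

We use a standard consequence of laziness (cf. [20]).

**Lemma 4.** *Suppose a finite irreducible Markov chain has holding probabilities at least $1/2$, and a state $o$ is hit from every state in expected time at most $H$. Then $o$ has stationary probability at least $1/(H+1)$. After $k\ge1$ steps from any state, the $\ell_1$ distance to stationarity is at most $2H/\sqrt k$.*

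*Proof.* The first assertion is the return-time formula. For the second, write the column-stochastic transition matrix as $J=(I+J')/2$ with $J'$ column stochastic. The binomial expansion gives
$$\|J^k(I-J)\|_1\le2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}.$$
Let $\zeta_i$ be the vector of expected visits from $i$ before hitting $o$. Then $(I-J)\zeta_i=e_i-e_o$ and $\|\zeta_i\|_1\le H$. Hence $\|J^k(e_i-e_j)\|_1\le2H/\sqrt k$ for all $i,j$. Averaging over stationary $j$ completes the proof. ∎

The equations for $v_2$ and $v_1$ read
$$
v_2(i)\deg^-i=\sum_{j\to i}v_2(j),\qquad v_1(j)\deg^+j=\sum_{j\to i}v_1(i).\tag{4}
$$
In particular, $\min_iv_2(i)\ge\Delta^{-n}/n$.

*Proof of Proposition 1.* The matrices $S$ and $W$ describe lazy forward and backward random walks. Each move takes at most four steps in expectation.

*Mixing.* Every cycle contains $f_0$ or $g_{h+1}$, so either walk meets one of these nodes within $n$ moves. From $f_0$, the forward walk follows $u_0,a_0,z_1,g_1,\dots,g_{h+1}$ with probability $1/8$. From $g_{h+1}$, the backward walk follows $z_{h+1},a_h,u_h,f_h,\dots,f_0$ with probability $1/8$. Lemma 4 applies to both walks with $H=64n$. Thus the mixing time is $O(n^2)$, and both $v_2(g_{h+1})$ and $v_1(f_0)$ are $\Omega(1/n)$.

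*Push-sum.* Suppose all entries of $S^k-v_2\mathbf 1^T$ have modulus at most $\eta\le v_2(i)/2$. Then the error at node $i$ is at most $4\eta\|x(0)\|/v_2(i)$. The stated time follows from $v_2(i)\ge2^{-n}/n$ and the mixing bound.

*Lower bound on $\gamma$.* Apply (4) along a path from $g_{h+1}$ through the ladder to $f_0$. This gives $v_2(f_0)\ge2^{-h-2}v_2(g_{h+1})$. Hence $\gamma\ge nv_1(f_0)v_2(f_0)=\Omega(n^{-1}4^{-w})$.

*Upper bound on $\gamma$.* Each node in an even layer below $h$ starts exactly two ladder walks of two core edges. Consequently any node starts at most $2^{t/2+1}$ ladder walks of $t$ core edges. Each such walk has probability $2^{-t}$ in either direction. So either random walk stays in the ladder for $t$ layers with probability $O(2^{-t/2})$.

View (4) as a flow in which each edge leaving $j$ carries $v_2(j)\le1$. Let $\Phi$ be the flow entering $f_0$. Decompose the flow according to whether it last left $g_{h+1}$ or $f_0$. The first part contributes $O(2^{-\ell/2})$ at layer $\ell$. The second contributes at most $\Phi$ at any node, and at most $7\Phi/8$ of it returns to $f_0$. Thus $\Phi\le O(2^{-w})+7\Phi/8$, and so $\Phi=O(2^{-w})$.

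Let $\ell(i)$ be the layer of a ladder node, and set $\ell(i)=h$ on the feeder and $\ell(i)=0$ on the collector. The preceding argument and its backward version give, at every core node,
$$
v_2(i)=O(2^{-\ell(i)/2}),\qquad v_1(i)=O(2^{-(h-\ell(i))/2}).
$$
At nodes inserted into a core edge $j\to i$, the two vectors take the values $v_2(j)$ and $v_1(i)$. Every core edge satisfies $\ell(i)\le\ell(j)+1$. Hence the product of the two vectors is $O(2^{-w})$ at every node, and $\gamma=O(n^22^{-w})$. ∎

*Proof of Corollary 2.* The lower bounds are Theorem 1. The upper bound on $\mathcal F$ follows from Theorem 3 and Proposition 1. For general digraphs of degree at most $\Delta$, Lemma 4 applies with $H=n(2\Delta)^n$, and (4) gives $\Delta^{-n}\le\gamma\le n$. Theorem 3 then gives time $2^{O(n)}$, with a constant depending on $\Delta$. ∎

## VI. Averaging with One Division

Theorem 1 and Proposition 1 show that one division can save exponentially many rounds. We now show that, in two settings, the worst case nevertheless stays exponential.

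A *ratio algorithm* outputs
$$y_i(k)=\alpha_i(k,\mathcal G)\,(P_k(\mathcal G)x(0))_i,$$
where $P_k$ comes from (1). The factor $\alpha_i$ may depend arbitrarily on the whole digraph, but not on $x(0)$. The algorithm is *nonnegative* if $B,K_k,C_k$ have nonnegative entries. It is *out-degree based* if these matrices depend on $\theta_{ij}$ only through $\deg^-i$, $\deg^-j$, and whether $i=j$.

Push-sum has both properties. The first permits any local choice of nonnegative weights. The second permits momentum and polynomial acceleration.

**Theorem 4.** *Let $n,r,Q$ be as in Section III.*

*(i) There is a single strongly connected $n$-node digraph, with in- and out-degrees at most two, on which every nonnegative $r$-local ratio algorithm has $k^*(1/10)>Q/5$.*

*(ii) For even $n$, every out-degree based ratio algorithm has $k^*(1/10)>\sqrt Q/2$ on the strongly connected $n$-node digraphs with out-degrees at most two and in-degrees at most three.*

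*Proof.* (i) Take disjoint copies of $\mathcal H_1$ and $\mathcal H_4$, with corresponding nodes labeled alike. Replace their two edges $c_h\to f_0$ by $c_h\to o\to f_0$, where $o$ is one new common node. Subdivide as before, making the two long paths $\mathcal P_1,\mathcal P_4$ equally long. If parity requires it, insert one extra node into an edge leaving $o$.

The resulting digraph is strongly connected. At most $(144w+58)r<n/3$ nodes lie outside the two long paths. The inputs $\mathbf 1_{\mathcal P_1}$ and $\mathbf 1_{\mathcal P_4}$ therefore have the same average $\bar x\ge1/3$.

Split a walk from $\mathcal P_q$ to $o$ at its first visit to $o$. The first part stays in its own copy, and enters the ladder only at $b_0$ or $d_0$. Its label word specifies the entrance and exit of each passage through the ladder. The number of ways to make a passage is:

- $q$, from $b_0$ to $o$;
- $Q-q$, from $b_0$ through $d_h$ to $g_1$;
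- zero, from $d_0$ to $o$;
- independent of $q$, in all other cases.

The last case holds because each $z_\ell$ receives from both members of a pair. The number of first parts with a given word is thus a common nonnegative constant times $q(Q-q)^t$, where $t\le k$. The possible continuations from $o$ are the same for both copies. All weights in (2) are nonnegative, so for $k\le Q/5$ we obtain, using $Q\ge31$,
$$
0\le(P_k\mathbf 1_{\mathcal P_1})_o\le\frac14\Big(\frac{Q-1}{Q-4}\Big)^k(P_k\mathbf 1_{\mathcal P_4})_o\le\frac12(P_k\mathbf 1_{\mathcal P_4})_o.
$$
Accuracy $1/10$ on both inputs would force $\bar x-1/10\le(\bar x+1/10)/2$. This contradicts $\bar x\ge1/3$.

(ii) Fix $q\in\{1,\dots,Q\}$ with digits $\beta_\ell$. For each sign $\sigma\in\{+,-\}$, take nodes $a_0^\sigma,\dots,a_w^\sigma$, $c_1^\sigma,\dots,c_w^\sigma$, and $o^\sigma$. The edges are:

- $a_{\ell-1}^\sigma\to a_\ell^\sigma$, for $1\le\ell\le w$;
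- two copies of $c_{\ell-1}^\sigma\to c_\ell^\sigma$, for $2\le\ell\le w$;
- $a_{\ell-1}^\sigma\to c_\ell^{\sigma}$ if $\beta_\ell=0$, and $a_{\ell-1}^\sigma\to c_\ell^{-\sigma}$ if $\beta_\ell=1$;
- $a_w^\sigma\to o^\sigma$, $c_w^\sigma\to o^\sigma$, and $o^\sigma\to a_0^\sigma$.

Insert one node into every edge except the two edges $o^\sigma\to a_0^\sigma$. Insert equally large sets $\mathcal P^\sigma$ into those two, so that there are $n$ nodes in all. The digraph is strongly connected and has the stated degrees. Both inputs $\mathbf 1_{\mathcal P^\sigma}$ have average $\bar x\ge1/3$.

There are $2^w$ walks from $a_0^\sigma$ to their first node in $\{o^+,o^-\}$. They all have the same sequence of out-degrees, and exactly $q$ of them end at $o^{-\sigma}$. The matrix of these counts has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $2^w$ and $2^w-2q$. By (2), there is a polynomial $p$ of degree at most $k$, independent of $q$, such that
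$$
\big(P_k(\mathbf 1_{\mathcal P^+}+\mathbf 1_{\mathcal P^-})\big)_{o^+}=p(2^w),\qquad
\big(P_k(\mathbf 1_{\mathcal P^+}-\mathbf 1_{\mathcal P^-})\big)_{o^+}=p(2^w-2q).
$$
Accuracy $1/10$ on both inputs implies
$$|\alpha_{o^+}p(2^w)|\ge7/15,\qquad|\alpha_{o^+}p(2^w-2q)|\le1/5.$$
Hence $p(2^w)\ne0$, and $|p(2^w-2q)|\le\frac37|p(2^w)|$ for every $q\in\{1,\dots,Q\}$. Lemma 3, applied to $q\mapsto p(2^w-2q)$, excludes this when $k\le\sqrt Q/2$. ∎

## VII. Conclusions

For anonymous nodes with a fixed radius of local information, the optimal worst-case time of linear averaging on bounded-degree digraphs is $2^{\Theta(n)}$. The obstruction persists on rapidly mixing networks where push-sum takes polynomial time. On those networks, an accelerated form of the surplus algorithm of [1] is optimal up to a polynomial factor.

Three questions remain open here. Theorem 4 does not cover ratio algorithms that use both signed coefficients and in-degree information. Corollary 1 concerns mean-square error, and gives no lower bound for accuracy with high probability. Finally, without a degree bound our results place the optimal linear time only between $2^{\Omega(n)}$ and $n^{O(n)}$.
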